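# A short proof of the oracle property for high-dimensional linear discriminant analysis with moderately clipped LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Moon and Kwon (2021) showed that linear discriminant analysis (LDA) penalized by the moderately clipped LASSO (MCL) has the oracle LASSO as its only sparse local minimizer, with probability tending to one. In this paper, we give a short and self-contained proof. It consists of one deterministic lemma and one entrywise bound for a sample covariance matrix, and it neither inverts a random matrix nor takes a union bound over submodels. It also weakens the required signal size by a factor equal to the number of relevant variables. The printed theorem omits some assumptions that its proof uses. We state them, and show by example that the theorem is false without them.

**Keywords:** high-dimensional LDA, moderately clipped LASSO, oracle property, sparse Riesz condition

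## 1. Introduction

Linear discriminant analysis (LDA) classifies an observation by projecting it on a direction vector, and the classical estimate of that vector does not exist when the dimension $p$ exceeds the sample size $n$. Mai *et al.* (2012) addressed this by adding the least absolute shrinkage and selection operator (LASSO) (Tibshirani, 1996) to the least squares form of the LDA. They proved selection consistency under an irrepresentable condition, and Kolar and Liu (2015) sharpened their rates. Li and Jia (2017) and Gaynanova (2020) bounded the estimation error of the same method by controlling the gradient of the loss at the population direction.

Chang *et al.* (2021) replaced LASSO with the moderately clipped LASSO (MCL) of Kwon *et al.* (2015), a family that contains both LASSO and the minimax concave penalty (MCP) (Zhang, 2010). Their Theorem 1 identifies the sparse local minimizer with the oracle LASSO and needs no irrepresentable condition. Its proof, the only one that we know of, uses seven lemmas, two of which are quoted from other papers. The main work lies in perturbation bounds for the inverse of a sample covariance matrix, which are applied separately to the relevant and the irrelevant variables.

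The general theory of non-convex penalties does not remove this work. Kim and Kwon (2012) and Zhang and Zhang (2012) studied the uniqueness of sparse local minimizers under a linear regression model, which does not hold for the LDA. Loh and Wainwright (2017) allowed general losses. However, their oracle result concerns penalties that are eventually constant, and its conditions again involve the inverse of a sample Hessian.

In this paper, we prove the theorem by writing the first order condition of the oracle LASSO in terms of the population covariance matrix. The remainder then satisfies a scalar inequality of the form $s\le\gamma+\varepsilon+s/2$, which controls the relevant and the irrelevant variables at once. Only the largest entrywise error of one sample covariance matrix is left to be bounded, and we bound it directly. The same argument gives the theorem under weaker rate conditions.

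Section 2 describes the model. Section 3 states the theorem, including the assumptions that Chang *et al.* (2021) use without listing them. Section 4 shows that these assumptions cannot simply be deleted, and Section 5 compares the two proofs. The Appendix contains the complete proof.

## 2. Penalized linear discriminant analysis

### 2.1. Model and direction vector

Let $(\mathbf x_i,c_i)$, $i\le n$, be independent copies of $(\mathbf X,C)$, where $\mathbf P(C=c)=\pi_c$ and

$$\mathbf X\mid C=c\ \sim\ N_p(\boldsymbol\mu_c,\boldsymbol\Sigma),\qquad c\in\{1,2\},$$

with $\boldsymbol\Sigma$ positive definite. The model may change with $n$. Put $\boldsymbol\theta=\boldsymbol\mu_2-\boldsymbol\mu_1$. The Bayes direction vector is $\boldsymbol\beta^{\rm Bayes}=\boldsymbol\Sigma^{-1}\boldsymbol\theta$. We denote its support by $\mathcal A$ and the complement by $\mathcal N$, and assume that $q=|\mathcal A|\ge1$.

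The model can be written with a vector $\mathbf G\sim N_p(\mathbf 0,\boldsymbol\Sigma)$ that is independent of $C$:

$$\mathbf X-\mathbf E\mathbf X=\mathbf G+(C-\mathbf EC)\boldsymbol\theta,\qquad \boldsymbol\Omega:=\mathrm{Cov}(\mathbf X)=\boldsymbol\Sigma+\pi_1\pi_2\boldsymbol\theta\boldsymbol\theta^T. \tag{2.1}$$

Hence $\boldsymbol\Omega\boldsymbol\beta^{\rm Bayes}=(1+\pi_1\pi_2\boldsymbol\theta^T\boldsymbol\Sigma^{-1}\boldsymbol\theta)\boldsymbol\theta$. It follows that $\boldsymbol\beta^*=\boldsymbol\Omega^{-1}\boldsymbol\theta$ is a positive multiple of $\boldsymbol\beta^{\rm Bayes}$, as observed by Mai *et al.* (2012). In particular, $\boldsymbol\beta^*_{\mathcal N}=\mathbf 0$ and $\boldsymbol\beta^*_{\mathcal A}=\boldsymbol\Omega_{\mathcal{AA}}^{-1}\boldsymbol\theta_{\mathcal A}$. The minimum signal size is $m_{\mathcal A}=\min_{j\in\mathcal A}|\beta_j^*|$.

### 2.2. Least square estimation

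Let $\hat\pi_c$ and $\hat{\boldsymbol\mu}_c$ be the sample proportion and sample mean of class $c$, and let $\mathbf Z=(\mathbf Z_1,\ldots,\mathbf Z_p)$ be the design matrix with centered columns. Put

$$\hat{\boldsymbol\theta}=\hat{\boldsymbol\mu}_2-\hat{\boldsymbol\mu}_1,\qquad \hat{\boldsymbol\Omega}=\mathbf Z^T\mathbf Z/n.$$

The responses $y_i=(-1)^{c_i}/\hat\pi_{c_i}$ sum to zero and satisfy $\mathbf Z^T\mathbf y/n=\hat{\boldsymbol\theta}$. Up to an additive constant, the loss $\|\mathbf y-\mathbf Z\boldsymbol\beta\|_2^2/(2n)$ therefore equals

$$L(\boldsymbol\beta)=\tfrac12\boldsymbol\beta^T\hat{\boldsymbol\Omega}\boldsymbol\beta-\hat{\boldsymbol\theta}^T\boldsymbol\beta .$$

The penalized LDA minimizes the sum of $L$ and a penalty.

## 3. Penalized LDA with moderately clipped LASSO

### 3.1. Definition

Fix $a>1$. For $\lambda\ge\gamma\ge0$, the MCL and the penalized objective are

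$$J_{\lambda,\gamma}(t)=\int_0^t\max\Big\{\lambda-\frac xa,\gamma\Big\}\,dx,\qquad Q_{\lambda,\gamma}(\boldsymbol\beta)=L(\boldsymbol\beta)+\sum_{j=1}^pJ_{\lambda,\gamma}(|\beta_j|).$$

The choices $\gamma=0$ and $\gamma=\lambda$ give MCP and LASSO. Let $\Xi^\kappa_{\lambda,\gamma}$ be the set of local minimizers of $Q_{\lambda,\gamma}$ on $\mathbb R^p$ that have at most $\kappa$ non-zero coordinates. The oracle LASSO is

$$\hat{\boldsymbol\beta}^{oL,\gamma}=\underset{\boldsymbol\beta:\ \boldsymbol\beta_{\mathcal N}=\mathbf 0}{\arg\min}\ \{L(\boldsymbol\beta)+\gamma\|\boldsymbol\beta\|_1\}. \tag{3.1}$$

(In equation (3.2) of Chang *et al.* (2021), the constraint is misprinted with $\mathcal A$ in place of $\mathcal N$.)

### 3.2. Asymptotic properties

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum and $\|\cdot\|_{\max}$ the largest absolute entry. We use two population quantities,

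$$\rho_\kappa^{\rm src}=\min_{|\mathcal D|\le2\kappa}\lambda_{\min}(\boldsymbol\Omega_{\mathcal{DD}}),\qquad b=\max\big\{1,\ \|\boldsymbol\Omega_{\mathcal{AA}}^{-1}\|_\infty,\ \|\boldsymbol\Omega_{\mathcal{NA}}\boldsymbol\Omega_{\mathcal{AA}}^{-1}\|_\infty\big\}.$$

If $\mathbf v_{\mathcal N}=\mathbf 0$, then $\mathbf v_{\mathcal A}=\boldsymbol\Omega_{\mathcal{AA}}^{-1}(\boldsymbol\Omega\mathbf v)_{\mathcal A}$ and $(\boldsymbol\Omega\mathbf v)_{\mathcal N}=\boldsymbol\Omega_{\mathcal{NA}}\boldsymbol\Omega_{\mathcal{AA}}^{-1}(\boldsymbol\Omega\mathbf v)_{\mathcal A}$. Thus

$$\max\{\|\mathbf v\|_\infty,\|\boldsymbol\Omega\mathbf v\|_\infty\}\le b\,\|(\boldsymbol\Omega\mathbf v)_{\mathcal A}\|_\infty\qquad\text{whenever }\mathbf v_{\mathcal N}=\mathbf 0. \tag{3.2}$$

The sampling error is measured by the single number

$$\varepsilon=\max\big\{\|\hat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\max},\ \|\hat{\boldsymbol\theta}-\hat{\boldsymbol\Omega}\boldsymbol\beta^*\|_\infty\big\},$$

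with $\varepsilon=\infty$ if a class is empty. We begin with a deterministic lemma.

**Lemma 1.** *Let $\kappa\ge q$, and suppose that*

$$2\kappa\varepsilon<\min\Big\{\rho_\kappa^{\rm src}-\frac1a,\ \frac1b\Big\}\qquad\text{and}\qquad 4b(\gamma+\varepsilon)<\lambda\le\frac{m_{\mathcal A}}{a+1}. \tag{3.3}$$

*Then (3.1) has a unique solution, its signs are those of $\boldsymbol\beta^{\rm Bayes}$, and $\Xi^\kappa_{\lambda,\gamma}=\{\hat{\boldsymbol\beta}^{oL,\gamma}\}$.*

**Remark 1.** The devices used for Lemma 1 have precedents. Checking that a restricted solution solves the full problem is the witness method (Wainwright, 2009; Loh and Wainwright, 2017). Uniqueness through convexity in sparse directions follows Zhang (2010), Kim and Kwon (2012), and Zhang and Zhang (2012). Transferring an eigenvalue condition through an entrywise bound appears in van de Geer and Bühlmann (2009). The closest precedents for the scalar inequality are the sup-norm bounds for LASSO of Lounici (2008) and van de Geer (2014, Section 2.5), who compare the Gram matrix with the identity and with its expectation, respectively.

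Put $r_n=\sqrt{\log(2p)/n}$. Conditions (C1)–(C3) below are those of Chang *et al.* (2021), and (C4) contains the assumptions left out of their statement.

(C1) The quantities $\|\boldsymbol\Omega_{\mathcal{NA}}\boldsymbol\Omega_{\mathcal{AA}}^{-1}\|_\infty$, $\|\boldsymbol\Omega_{\mathcal{AA}}^{-1}\|_\infty$, and $\|\boldsymbol\theta_{\mathcal A}\|_\infty$ are bounded.

(C2) $\gamma=o(\lambda)$, $\lambda=o(m_{\mathcal A})$, $q=o(nm_{\mathcal A}^2)$, $\log p=o(nm_{\mathcal A}^2/q^2)$, and $nm_{\mathcal A}^2\to\infty$.

(C3) The sequence $\kappa$ satisfies $q\le\kappa\le n/2$, $\liminf_n\rho_\kappa^{\rm src}>1/a$, $\log p=o(n/\kappa^3)$, and $n/\kappa^2\to\infty$.

(C4) The quantities $\max_j\Sigma_{jj}$ and $1/(\pi_1\pi_2)$ are bounded, and $r_n=o(\lambda)$.

**Remark 2.** Condition (C4) excludes no case covered by the original proof. The proof of Lemma 7 in Chang *et al.* (2021) ends by requiring the stronger condition $qr_n=o(\lambda)$; see also their Remark 5.

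The two bounds in (C4) are implicit in their Lemma 4, which asserts that $\mathbf P(|\hat\theta_j-\theta_j|\ge t)\le2\exp(-c_1nt^2)$ for all $j$ and all $t\le c_0$, with fixed constants $c_0,c_1>0$. Given the labels, $\hat\theta_j-\theta_j$ is normal with variance $\Sigma_{jj}/(n\hat\pi_1\hat\pi_2)$, so this inequality forces $\max_j\Sigma_{jj}=O(\pi_1\pi_2)$. For $j\in\mathcal A$ and large $n$, conditions (C1) and (C3) then give $1/a<\Omega_{jj}=\Sigma_{jj}+\pi_1\pi_2\theta_j^2=O(\pi_1\pi_2)$. Both bounds follow.

**Theorem 1.** *If (C1)–(C4) hold, then*

$$\lim_{n\to\infty}\mathbf P\Big(\Xi^\kappa_{\lambda,\gamma}=\big\{\hat{\boldsymbol\beta}^{oL,\gamma}\big\}\Big)=1 .$$

*The conclusion remains true when (C2) and (C3) are replaced by the weaker conditions*

$$\gamma=o(\lambda),\qquad\lambda=o(m_{\mathcal A}),\qquad\kappa\ge q,\qquad\liminf_{n\to\infty}\rho_\kappa^{\rm src}>\frac1a,\qquad\kappa r_n\to0. \tag{3.4}$$

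**Remark 3.** The original proof needs $m_{\mathcal A}\gg\lambda\gg qr_n$ and $n\gg\kappa^3\log p$. Theorem 1 needs only $m_{\mathcal A}\gg\lambda\gg r_n$ and $n\gg\kappa^2\log(2p)$. The factor $q$, which Chang *et al.* (2021) attribute to the random design, is therefore unnecessary. This agrees with the results of Kolar and Liu (2015) for LASSO under the irrepresentable condition.

## 4. Examples

In this section, we show that (C1)–(C3) alone do not imply the conclusion. The examples play no part in the proof of Theorem 1.

Take $p=2n$, $\pi_1=\pi_2=1/2$, $\boldsymbol\theta=(1,0,\ldots,0)^T$, and $\boldsymbol\Sigma=\mathrm{diag}(1,\sigma^2,\ldots,\sigma^2)$ with $\sigma\ge1$. Let $a=2$, $\kappa=1$, and $\gamma=0$. Then $\boldsymbol\Omega=\mathrm{diag}(5/4,\sigma^2,\ldots,\sigma^2)$, $q=1$, and $m_{\mathcal A}=4/5$. Hence (C1)–(C3) hold for every positive sequence $\lambda\to0$.

The oracle LASSO is the least squares fit on $\mathbf Z_1$. Its residual vector $\mathbf w$ sums to zero, and in probability

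$$\frac{\|\mathbf w\|_2^2}{n}=\frac1{\hat\pi_1\hat\pi_2}-\frac{\hat\theta_1^2}{\hat\Omega_{11}}\to\frac{16}5 .$$

Given the labels and the first variable, the numbers $g_j=\mathbf Z_j^T\mathbf w/n$, $j\ge2$, are independent $N(0,\sigma^2\|\mathbf w\|_2^2/n^2)$. The largest of $p-1$ independent absolute standard normal variables is asymptotic to $\sqrt{2\log p}$ in probability. Therefore $\max_{j\ge2}|g_j|/(\sigma r_n)\to\sqrt{32/5}>2$ in probability.

The oracle LASSO can be a local minimizer only if $|g_j|\le\lambda$ for all $j\ge2$. Thus the probability in Theorem 1 tends to **zero** whenever $\lambda\le2\sigma r_n$. The choice $\sigma=1$, $\lambda=r_n$ shows that a lower bound on $\lambda$ is needed and that its order $r_n$ cannot be reduced. The choice $\sigma=\sqrt n$, $\lambda=n^{-1/4}$ shows that the bound on the variances cannot be dropped either.

## 5. Concluding remarks

We proved the oracle property of the MCL penalized LDA from two lemmas, using only elementary convexity, the normal moment generating function, and Markov's inequality. Table 1 shows what replaces each part of the original proof.

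Table 1: Comparison of the two proofs

| Task | Chang *et al.* (2021) | This paper |
|---|---|---|
| Uniqueness and local minimality | Lemmas 1–3, the first quoted | Convexity on a line and identity (A.3) |
| Concentration | Lemma 4, quoted: four tail bounds, two involving $\hat{\boldsymbol\Omega}_{\mathcal{AA}}^{-1}$ | One scalar tail bound (A.4), proved |
| Sparse eigenvalues | Lemma 5: a union bound over submodels | Inequality (A.1) |
| Relevant and irrelevant variables | Lemmas 6 and 7: two matrix expansions | Inequality (A.2) |

The weaker rate conditions are a consequence of these simplifications. Inequality (A.1) avoids the factor $\kappa$ lost in counting submodels. In (A.2), the factor $q$ multiplies only the estimation error, so that term can be absorbed into the left side. We have not tried to optimize the remaining condition $\kappa r_n\to0$.

## Appendix

**Proof of Lemma 1:** We show that $\Xi^\kappa_{\lambda,\gamma}$ has at most one element and that it contains the oracle LASSO.

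*Uniqueness.* If $\mathbf v\ne\mathbf 0$ has at most $2\kappa$ non-zero coordinates, then (3.3) gives

$$\mathbf v^T\hat{\boldsymbol\Omega}\mathbf v\ \ge\ \mathbf v^T\boldsymbol\Omega\mathbf v-\varepsilon\|\mathbf v\|_1^2\ \ge\ (\rho_\kappa^{\rm src}-2\kappa\varepsilon)\|\mathbf v\|_2^2\ >\ \|\mathbf v\|_2^2/a. \tag{A.1}$$

In particular, $\hat{\boldsymbol\Omega}_{\mathcal{AA}}$ is positive definite, so (3.1) has a unique solution $\hat{\boldsymbol\beta}$.

Consider the line through two distinct vectors, each with at most $\kappa$ non-zero coordinates. By (A.1), $L(\boldsymbol\beta)-\|\boldsymbol\beta\|_2^2/(2a)$ is strictly convex on this line. The continuous function $J_{\lambda,\gamma}(|t|)+t^2/(2a)$ is convex, since its derivative $\mathrm{sign}(t)\max\{\lambda,\gamma+|t|/a\}$, $t\neq0$, is non-decreasing. Hence $Q_{\lambda,\gamma}$ is strictly convex on the line, and the two vectors cannot both be local minimizers.

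*Error and gradient.* Put $\mathbf u=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$ and $\mathbf g=\hat{\boldsymbol\theta}-\hat{\boldsymbol\Omega}\hat{\boldsymbol\beta}$. The first order conditions for (3.1) say that $\|\mathbf g_{\mathcal A}\|_\infty\le\gamma$, and that $g_j=\gamma\,\mathrm{sign}(\hat\beta_j)$ when $\hat\beta_j\ne0$. Let

$$\mathbf e=\mathbf g+\boldsymbol\Omega\mathbf u=(\hat{\boldsymbol\theta}-\hat{\boldsymbol\Omega}\boldsymbol\beta^*)-(\hat{\boldsymbol\Omega}-\boldsymbol\Omega)\mathbf u,\qquad s=\gamma+\|\mathbf e\|_\infty .$$

Since $\mathbf u_{\mathcal N}=\mathbf 0$ and $\|(\boldsymbol\Omega\mathbf u)_{\mathcal A}\|_\infty=\|\mathbf e_{\mathcal A}-\mathbf g_{\mathcal A}\|_\infty\le s$, inequality (3.2) bounds both $\|\mathbf u\|_\infty$ and $\|\boldsymbol\Omega\mathbf u\|_\infty$ by $bs$. As $qb\varepsilon\le1/2$ by (3.3), the second expression for $\mathbf e$ gives

$$s\ \le\ \gamma+\varepsilon+q\varepsilon\|\mathbf u\|_\infty\ \le\ \gamma+\varepsilon+s/2. \tag{A.2}$$

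Since $\mathbf g=\mathbf e-\boldsymbol\Omega\mathbf u$ and $b\ge1$, we obtain

$$\max\{\|\mathbf u\|_\infty,\|\mathbf g\|_\infty\}\le2bs\le4b(\gamma+\varepsilon)<\lambda .$$

*Local minimality.* Put $f_j(t)=J_{\lambda,\gamma}(|t|)-g_jt$. Expanding $L$ at $\hat{\boldsymbol\beta}$ gives

$$Q_{\lambda,\gamma}(\boldsymbol\beta)-Q_{\lambda,\gamma}(\hat{\boldsymbol\beta})=\frac{\|\mathbf Z(\boldsymbol\beta-\hat{\boldsymbol\beta})\|_2^2}{2n}+\sum_{j=1}^p\{f_j(\beta_j)-f_j(\hat\beta_j)\}. \tag{A.3}$$

For $j\in\mathcal A$, the coordinate $\hat\beta_j$ has the sign of $\beta_j^*$, and $|\hat\beta_j|>m_{\mathcal A}-\lambda\ge a\lambda$. Hence $f_j'(t)=\gamma\,\mathrm{sign}(\hat\beta_j)-g_j=0$ near $\hat\beta_j$. For $j\in\mathcal N$, we have $\hat\beta_j=0$, and $f_j(t)\ge(\lambda-|g_j|)|t|-t^2/(2a)\ge0=f_j(0)$ near zero. Thus (A.3) is non-negative in a neighborhood of $\hat{\boldsymbol\beta}$. Since $q\le\kappa$, it follows that $\hat{\boldsymbol\beta}\in\Xi^\kappa_{\lambda,\gamma}$. □

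It remains to bound $\varepsilon$. Bounds of the same order for the gradient of the LDA loss are due to Li and Jia (2017) and Gaynanova (2020). We prove what we need by treating $C$ and $\mathbf X^T\boldsymbol\beta^*$ as two extra variables and applying the classical exponential moment argument.

**Lemma 2.** *If $\max_j\Omega_{jj}$ and $1/(\pi_1\pi_2)$ are bounded and $r_n\to0$, then $\varepsilon=O_P(r_n)$.*

**Proof of Lemma 2:** Let $W_1,\ldots,W_{p+2}$ be the variables $X_1,\ldots,X_p$, $C$, and $\mathbf X^T\boldsymbol\beta^*$, each minus its expectation. Their variances are uniformly bounded. Indeed, the last variance is $\tau=\boldsymbol\beta^{*T}\boldsymbol\Omega\boldsymbol\beta^*=\boldsymbol\theta^T\boldsymbol\beta^*$, and (2.1) gives $\tau\ge\pi_1\pi_2\tau^2$, so that $\tau\le1/(\pi_1\pi_2)$.

By (2.1), $W_j=G_j+d_j(C-\mathbf EC)$, where $d_j$ is a constant and $G_j$ is a centered normal variable, possibly zero, independent of $C$. Since $\mathrm{Var}(W_j)=\mathrm{Var}(G_j)+\pi_1\pi_2d_j^2$, one constant $K\ge1$ bounds all the $\mathrm{Var}(G_j)$ and $d_j^2$. Then $W_j^2\le2G_j^2+2K$, and

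$$\mathbf E\exp\{W_j^2/(8K)\}\le\sqrt2\,e^{1/4}<2 .$$

This bound also holds for $W_0=1$.

Let $V$ be any of the variables $\pm W_jW_k/(8K)$, $0\le j,k\le p+2$, and let $\bar V$ be its sample mean. From $2|W_jW_k|\le W_j^2+W_k^2$ and the Cauchy–Schwarz inequality, $\mathbf Ee^{|V|}\le2$. For $0\le t\le1$, the exponential series gives $e^{tV}\le1+tV+t^2e^{|V|}$, so $\mathbf Ee^{tV}\le\exp(t\,\mathbf EV+2t^2)$. Once $r_n\le1$, Markov's inequality with $t=r_n$ yields

$$\mathbf P(\bar V-\mathbf EV>Mr_n)\le\exp\{(2-M)nr_n^2\}=(2p)^{2-M}. \tag{A.4}$$

There are at most $2(p+3)^2\le8(2p)^2$ choices of $V$, so these probabilities sum to at most $2^{7-M}$ for any $M\ge4$. Hence the first and second sample moments of the $W_j$ have maximum error $O_P(r_n)$. The same is then true of their sample covariances with divisor $n$.

These sample covariances include the entries of

$$\hat{\boldsymbol\Omega},\qquad\hat{\boldsymbol\Omega}\boldsymbol\beta^*,\qquad\hat\pi_1\hat\pi_2\hat{\boldsymbol\theta},\qquad\hat\pi_1\hat\pi_2,$$

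which come from the pairs $(\mathbf X,\mathbf X)$, $(\mathbf X,\mathbf X^T\boldsymbol\beta^*)$, $(\mathbf X,C)$, and $(C,C)$. Their population values are $\boldsymbol\Omega$, $\boldsymbol\theta$, $\pi_1\pi_2\boldsymbol\theta$, and $\pi_1\pi_2$. Now $\pi_1\pi_2$ is bounded away from zero, and $\theta_j^2\le\Omega_{jj}/(\pi_1\pi_2)$ is uniformly bounded. So both classes are non-empty with probability tending to one, and dividing the third quantity by the fourth gives $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty=O_P(r_n)$. Together with the bounds for the first two quantities, this proves the lemma. □

**Proof of Theorem 1:** Since (C2) and (C3) imply (3.4), it is enough to assume (C1), (C4), and (3.4). By (C1), $b$ is bounded, and (3.2) with $\mathbf v=\boldsymbol\beta^*$ gives $\|\boldsymbol\theta\|_\infty\le b\|\boldsymbol\theta_{\mathcal A}\|_\infty=O(1)$. Thus $\max_j\Omega_{jj}$ is bounded by (2.1) and (C4), and Lemma 2 gives $\varepsilon=O_P(r_n)$. Consequently $\kappa\varepsilon\to0$ and $(\gamma+\varepsilon)/\lambda\to0$ in probability, while $\lambda/m_{\mathcal A}\to0$. Hence (3.3) holds with probability tending to one, and Lemma 1 applies. □
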